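\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}

\title{\LARGE \bf A Short Proof of Convergence for\\
Hegselmann-Krause Systems\\ with Closed-Minded Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chazelle and Wang on Euclidean Hegselmann-Krause ({\em HK}) systems in which every agent has confidence radius $0$ or $1$. The theorem says that the agents always converge, and that the communication network becomes constant for all initial conditions on the line and for almost all of them in higher dimension. The proof shows that the agents converge exponentially fast on every orbit. We also exhibit a planar system whose network changes at every step, so the word ``almost'' cannot be removed.
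\end{abstract}

\section{Introduction}

In the Hegselmann-Krause model~\cite{HK}, each of $n$ agents in $\R^d$ repeatedly replaces its position by the average of the positions at distance at most one from it. (See~\cite{survey} for a survey.) Chazelle and Wang~\cite{CW} proved that the system still converges if some of the agents are {\em closed-minded}, meaning that they influence the others but never move. Recent work shows how delicate this is. Convergence can fail with arbitrary confidence radii, even on the line~\cite{ET}. It can also fail with closed-minded agents if $d\geq 3$ and distances are measured in an $\ell_q$ norm with $q\neq 2$~\cite{PZ}. All norms in this paper are Euclidean.

The proof in~\cite{CW}, the only one we know of, has three parts. A protocol for exchanging money among the agents shows that the squared steps are summable. An induction on the left-to-right order of the agents then settles the case $d=1$. In higher dimension, the agents are classified as free or trapped, the free ones are shown to stop, and the others are tracked against a finite set of possible limits by means of absorbing Markov chains.

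We obtain convergence from a single inequality, valid in all dimensions. The usual potential of the model is the minimum of finitely many quadratics, one per graph. If a graph occurs infinitely often, then the least value of its quadratic is at most the limiting potential. As a consequence, every late step removes a fixed fraction of the potential that remains to be lost, and the steps are bounded by a geometric series. No classification or ordering of the agents is needed. The two claims about the network then follow from one orthogonality relation.

\subsection{The results}

An {\em inertial HK system}~\cite{CW} has $n$ agents, with positions $x(t)=(x_1(t),\ldots,x_n(t))$ in $(\R^d)^n$. Its {\em network} $G_t$ is the set of ordered pairs $(i,j)$ with $\|x_i(t)-x_j(t)\|\leq 1$, the pairs $(i,i)$ included. Writing $N_i=\{j : (i,j)\in G_t\}$, the update rule is
\begin{equation}\label{rule}
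x_i(t+1)=(1-\lambda_i)\,x_i(t)+\frac{\lambda_i}{|N_i|}\sum_{j\in N_i}x_j(t),
\end{equation}
where the {\em inertias} $\lambda_i\in[0,1]$ may depend arbitrarily on $t$. Let $\Delta(t)=x(t+1)-x(t)$. The {\em kinetic $2$-energy} is $K(2)=\sum_{t\geq 0}\sum_i\|\Delta_i(t)\|^2$.

\begin{theorem}[\cite{CW}]\label{energy}
If no inertia ever exceeds $\lambda_0$, then $K(2)\leq\lambda_0n^2/4$.
\end{theorem}

In an {\em HK system with closed-minded agents}, each agent is either {\em mobile} ($\lambda_i=1$ at all times) or closed-minded ($\lambda_i=0$ at all times). The next statement is the main theorem of~\cite{CW}, with the addition of a rate that holds whether or not the network settles.

\begin{theorem}\label{main}
In an HK system with any number of closed-minded agents, $x(t)$ converges exponentially fast to a limit configuration. If $d=1$, the network is eventually constant. If $d>1$, the same is true whenever the positions of the closed-minded agents avoid a certain set of measure zero, and hence for almost all initial conditions.
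\end{theorem}

The limit is a fixed point of the averaging map of every network that occurs infinitely often. As in~\cite{CW}, it need not be fixed by the discontinuous rule~(\ref{rule}) itself: with closed-minded agents at $0$ and $1$, a mobile agent starting at $-1/2$ tends to $0$, where it would acquire a new neighbor. The constant in front of the exponential depends on the orbit, and we give no bound on the relaxation time.

Chazelle and Wang suggested that the exceptional set might be an artifact of their method. It is in fact necessary.

\begin{theorem}\label{example}
For every $d\geq 2$, there is an HK system in $\R^d$ with four mobile and twelve closed-minded agents whose network changes at every step.
\end{theorem}

The results of~\cite{CW} on anchored systems are independent of these theorems and are not treated here.

\subsection{Earlier work}

The potential we use appears in Roozbehani, Megretski, and Frazzoli~\cite{RMF} and underlies the bounds on freezing time in~\cite{BBCN,Mart}. It is also implicit in the protocol of~\cite{CW}. Bounding it from above by freezing the network is a known device; see Etesami~\cite{Ete} and Yamasaki and Tanaka~\cite{YT}. Section~2 is this standard argument with inertias inserted.

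Deriving convergence from a gradient inequality is the method of {\L}ojasiewicz~\cite{Loj} and Polyak~\cite{Pol}; see also~\cite{AB}. Li and Pong~\cite{LP} showed that such inequalities pass to minima of finitely many functions. Yamasaki and Tanaka~\cite{YT} applied the method to the blurring mean shift algorithm with smooth kernels, a relative of the {\em HK} model in which all agents are mobile. Our contribution is to use it for closed-minded agents, where it reduces to a few lines, and to give a direct treatment of the network. None of these results is needed as a black box.

The closest precedent for Theorem~\ref{example} is due to Hegarty, Ognissanti, and Wedin~\cite{HOW}, who found convergent systems on the line, with several distinct positive radii, whose networks never settle. Their example and ours both rely on two neighbors whose pulls cancel and whose limiting distance is exactly the threshold.

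\section{The Energy Bound}

We prove Theorem~\ref{energy} here. By a {\em graph} we mean a symmetric set $G$ of ordered pairs of agents that contains every pair $(i,i)$. For any configuration $x$, write $x_{ij}=x_i-x_j$ and define
$$
E(x)=\sum_{i,j}\min\{\|x_{ij}\|^2,1\},\qquad
Q_G(x)=\sum_{(i,j)\in G}\|x_{ij}\|^2+\sum_{(i,j)\notin G}1 .
$$
Comparing term by term, we see that $E(x)\leq Q_G(x)$, with equality if $G$ is the network of $x$. Put $F_i^G(x)=\sum_{j:(i,j)\in G}x_{ij}$. Because $G$ is symmetric, any $x,u\in(\R^d)^n$ satisfy
\begin{equation}\label{parts}
\sum_{(i,j)\in G}x_{ij}^Tu_{ij}=2\sum_i u_i^TF_i^G(x).
\end{equation}
Expanding the squares therefore gives
\begin{equation}\label{expand}
Q_G(x+u)-Q_G(x)=4\sum_iu_i^TF_i^G(x)+\sum_{(i,j)\in G}\|u_{ij}\|^2 .
\end{equation}

We may assume $0<\lambda_0\leq 1$. Take $G=G_t$, $x=x(t)$, and $u=\Delta=\Delta(t)$. Rule~(\ref{rule}) reads
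\begin{equation}\label{step}
|N_i|\,\Delta_i=-\lambda_iF_i^G(x),
\end{equation}
so $\Delta_i^TF_i^G(x)\leq-|N_i|\,\|\Delta_i\|^2/\lambda_0$. (Both sides vanish if $\lambda_i=0$.) In the last sum of~(\ref{expand}), the pairs $(i,i)$ contribute nothing and the others satisfy $\|\Delta_{ij}\|^2\leq2\|\Delta_i\|^2+2\|\Delta_j\|^2$. Hence
$$
Q_G(x+\Delta)-Q_G(x)\leq4\sum_i\Bigl(-\frac{|N_i|}{\lambda_0}+|N_i|-1\Bigr)\|\Delta_i\|^2
\leq-\frac{4}{\lambda_0}\|\Delta\|^2,
$$
where $\|\Delta\|^2=\sum_i\|\Delta_i\|^2$. Set $E_t=E(x(t))$. Since $E_t=Q_G(x)$ and $E_{t+1}\leq Q_G(x+\Delta)$, we obtain
\begin{equation}\label{descent}
E_t-E_{t+1}\geq\frac{4}{\lambda_0}\,\|\Delta(t)\|^2 .
\end{equation}
As $0\leq E_t\leq n^2$, summing over $t$ yields the theorem.
\hfill$\Box$

\section{Convergence with Closed-Minded Agents}

We turn to Theorem~\ref{main}. Call a graph {\em recurrent} if it equals $G_t$ for infinitely many $t$. There are finitely many graphs, so $G_t$ is recurrent for all $t$ from some time $t_0$ on. By~(\ref{descent}), with $\lambda_0=1$, the sequence $E_t$ decreases to a limit $E_\infty$.

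\subsection{The agents}

Hold the closed-minded agents at their positions and regard $Q_G$ as a function of the mobile coordinates. It is a nonnegative polynomial of degree at most two. In suitable orthonormal coordinates $z_k$, with a suitable origin, it thus takes the form $m_G+\sum_ka_kz_k^2$, where $a_k\geq 0$ and $m_G$ is its minimum. Choose $a\in(0,1)$ smaller than every nonzero $a_k$ of every graph. Then
$$
\|\nabla Q_G\|^2=4\sum_ka_k^2z_k^2\geq4a\,(Q_G-m_G).
$$
By~(\ref{expand}) and~(\ref{step}), the gradient of $Q_{G_t}$ at $x(t)$ with respect to a mobile agent $i$ is $-4|N_i|\Delta_i(t)$. The full gradient therefore has norm at most $4n\|\Delta(t)\|$.

Now comes the key point: {\em if $G$ is recurrent, then $m_G\leq E_\infty$}. Indeed, $m_G\leq Q_G(x(s))=E_s$ at each of the infinitely many times $s$ with $G_s=G$. For $t\geq t_0$, it follows that
$$
E_t-E_\infty\;\leq\;Q_{G_t}(x(t))-m_{G_t}\;\leq\;\frac{4n^2}{a}\|\Delta(t)\|^2\;\leq\;\frac{n^2}{a}\,(E_t-E_{t+1}),
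$$
the last step being~(\ref{descent}). In other words, $E_{t+1}-E_\infty\leq(1-a/n^2)(E_t-E_\infty)$. Using~(\ref{descent}) once more,
$$
4\|\Delta(t)\|^2\leq E_t-E_\infty\leq n^2\,(1-a/n^2)^{t-t_0}.
$$
The steps are bounded by a convergent geometric series, so $x(t)$ tends exponentially fast to a limit $p$.

\subsection{The network}

We must show that only one graph is recurrent. Let $W_G$ be the linear space of all configurations $x\in(\R^d)^n$ with $F_i^G(x)=0$ for every mobile $i$. These are the fixed points of the averaging map of $G$. Passing to the limit in~(\ref{step}) along the times with $G_t=G$ shows that $p\in W_G$ for every recurrent $G$. By~(\ref{parts}),
\begin{equation}\label{orth}
\sum_{(i,j)\in G}x_{ij}^Tu_{ij}=0
\quad\text{if $x\in W_G$ and $u_i=0$ for all closed-minded $i$.}
\end{equation}
Note also that if a pair $(i,j)$ belongs to one recurrent graph but not to another, then $\|p_{ij}\|=1$. This is because $\|x_{ij}(t)\|$ is at most $1$ infinitely often and exceeds $1$ infinitely often.

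\paragraph{The one-dimensional case.}
Let $G$ and $H$ be recurrent. Pick a time $t$ with $G_t=G$, late enough that $u=x(t)-p$ satisfies $|u_{ij}|<1$ for all $i,j$. Apply~(\ref{orth}) with $x=p$ to both graphs and cancel the common terms:
$$
\sum_{(i,j)\in G\setminus H}p_{ij}u_{ij}=\sum_{(i,j)\in H\setminus G}p_{ij}u_{ij}.
$$
Each pair in these sums has $p_{ij}=\pm1$, and hence $|x_{ij}(t)|=1+p_{ij}u_{ij}$. Since $G$ is the network at time $t$, every term on the left is nonpositive and every term on the right is positive. This forces $H\setminus G$ to be empty. By symmetry, $G=H$.

\paragraph{The higher-dimensional case.}
Let $y(x)$ list the positions of the closed-minded agents in a configuration $x$, and fix a graph $G$ and a pair $(i,j)\in G$. If $x\in W_G$ and $y(x)=0$, then~(\ref{orth}) with $u=x$ gives $x_{ij}=0$. By linearity, there is a linear map $\ell_{G,i,j}$ such that $x_{ij}=\ell_{G,i,j}(y(x))$ for all $x\in W_G$.

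If two distinct graphs are recurrent, then one of them, say $G$, contains a pair with $\|p_{ij}\|=1$. The vector $y=y(p)=y(x(0))$ is then a zero of the polynomial $\|\ell_{G,i,j}(y)\|^2-1$. There are finitely many such polynomials, and they do not depend on the initial condition. Each takes the value $-1$ at the origin, so its zero set has measure zero. (With no closed-minded agents, the maps are zero and there is no exception.) Theorem~\ref{main} is proved.
\hfill$\Box$

\section{A Network That Never Settles}

It suffices to prove Theorem~\ref{example} in the plane. To work with integers, we rescale so that the confidence radius is $5$. Place one closed-minded agent at each of the points $(\pm2,7)$ and $(\pm2,-3)$, and two at each of the points $(\pm4,4)$ and $(\pm6,-3)$. The mobile agents are at
$$
(\pm(2+\alpha),\,2)\quad\text{and}\quad(\pm(2+\beta),\,-2),
\qquad\text{with }|\alpha|,|\beta|\leq 1/4 .
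$$
By mirror symmetry, we need only follow the two on the right. For $\alpha=\beta=0$, their squared distances to all occupied points are as follows, with the sign $+$ listed first.
$$
\begin{array}{c|cccccc}
 &(\pm2,2)&(\pm2,-2)&(\pm2,7)&(\pm2,-3)&(\pm4,4)&(\pm6,-3)\\ \hline
(2,2)&0,\ 16&16,\ 32&{\bf 25},\ 41&{\bf 25},\ 41&8,\ 40&41,\ 89\\
(2,-2)&16,\ 32&0,\ 16&81,\ 97&1,\ 17&40,\ 72&17,\ 65
\end{array}
$$
Varying $\alpha$ and $\beta$ changes each distance by at most $1/2$. Since $\sqrt{17}+\frac12<5<\sqrt{32}-\frac12$, only the two bold entries can cross the threshold. They become $25+\alpha^2$, so the corresponding edges are present exactly when $\alpha=0$.

The lower agent thus always has seven neighbors, itself included, and their positions add up to $(14+\alpha,-14)$. If $\alpha\neq0$, the upper agent has five neighbors, with sum $(10+\beta,10)$. If $\alpha=0$, it has seven, with sum $(14+\beta,14)$. One step therefore acts on the parameters by
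$$
(\alpha,0)\mapsto(0,\alpha/7)\qquad\text{and}\qquad(0,\beta)\mapsto(\beta/7,0).
$$
Starting from $(\alpha,\beta)=(1/4,0)$, we find that $\alpha=0$ exactly at the odd times. The two bold edges appear and disappear in alternation forever.
\hfill$\Box$

\end{document}
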